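\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\tY}{\underline{Y}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\col}{\operatorname{col}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Hyperspectral Super-Resolution via Block-Term Tensor Modeling: A Worst-Case Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperspectral super-resolution (HSR) reconstructs a super-resolution image (SRI) from a hyperspectral image and a multispectral image with $K_M$ bands. When the $R$ materials have low-rank abundance maps (the {\sf LL1} model), size conditions are known under which a generic SRI is the only solution of a coupled decomposition problem. This work asks when a solution can be computed. We fix linearly independent rational endmembers, reveal them to the solver, and let the image size and the ranks grow. We classify the worst-case complexity for every such choice of endmembers. For endmembers in general position and $R>K_M$, the problem is solvable in polynomial time if $K_M=1$ and is NP-hard if $K_M\ge2$. With unknown spatial degradation, it is solvable in randomized polynomial time if $K_M\le 2$ and is NP-hard if $K_M\ge3$.

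We then ask whether robustness to noise restores tractability, for $R=K_M+1$ and well-conditioned spatial degradations. A recoverable scene is called stable if every norm-bounded {\sf LL1} model that nearly fits the data is near the SRI, with a constant independent of the size. At the first hard band count, a randomized algorithm recovers all stable scenes using polynomially many exact arithmetic and root-finding operations. With any more bands, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm attains relative error $1-\epsilon$ on all stable scenes with signed abundance maps, even from noiseless data. Here $\epsilon>0$ is arbitrary and the stability constant depends on it.
\end{abstract}

\section{Introduction}
A spectral sensor has to trade pixels for bands. A hyperspectral image (HSI) has many bands on a coarse grid, and a multispectral image (MSI) has a few bands on a fine grid. Hyperspectral super-resolution (HSR) combines the two into a super-resolution image (SRI) that is fine in both respects \cite{Yokoya}.

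Tensor models gave this ill-posed problem a recoverability theory. The first such results used the canonical polyadic model \cite{Kanatsoulis} and the Tucker model \cite{Prevost}. Ding {\it et al.} \cite{Ding} used the block-term model with multilinear rank-$(L_r,L_r,1)$ terms, or {\sf LL1} model, whose factors are the endmembers and their abundance maps. They proved that a generic SRI of small enough rank is determined by the two images, whether or not the spatial degradation is known. Later work has extended this line to endmember variability \cite{DingFu} and to unregistered images \cite{Song}.

The guarantees in \cite{Ding} concern exact solutions of a nonconvex problem, whereas the accompanying convergence result only promises stationary points. Efficient exact methods are available under additional assumptions \cite{LiMaWu,Prevost,Domanov}. One would like to know whether recoverability itself is enough, or at least recoverability that is robust to noise. The general hardness of tensor problems does not settle this. In HSR the number of multispectral bands is a small constant, the number of materials is also small, and the endmembers may be available from a library.

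In this work we answer the question in the worst case, with the bands and the materials held fixed.

\noindent{\bf Contributions:}

\noindent$\bullet$ {\bf A Complexity Dichotomy.} For every fixed rational library of known, linearly independent endmembers, each of the two criteria in \cite{Ding} is either solvable in (possibly randomized) polynomial time or NP-hard. One integer decides which: the size of the largest minimally dependent set of multispectral signatures (Theorems~\ref{thm:easy} and \ref{thm:hard}). In the hard cases, testing the recoverability of a given scene is coNP-hard.

\noindent$\bullet$ {\bf An Algorithm for Stable Scenes.} Take $R=K_M+1$ known endmembers in general position. With two bands, or with three bands and unknown spatial degradation, the problem is NP-hard. Nevertheless, scenes with a fixed stability constant can be recovered using polynomially many exact arithmetic and root-finding operations (Theorem~\ref{thm:tame}).

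\noindent$\bullet$ {\bf Stable Scenes That Cannot Be Estimated.} With $R=K_M+1$ and any larger number of bands, stability no longer helps. We construct scenes with signed abundance maps for which norm-constrained least squares amplifies noise by at most a constant. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm improves on the all-zero estimate by a prescribed constant factor on all of them (Theorem~\ref{thm:wild}).

Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Worst-case complexity for $R=K_M+1$ known endmembers in general position. ``Tractable if stable'' refers to the exact-arithmetic model of Theorem~\ref{thm:tame}.}
\label{tab}
\begin{tabular}{c|c|c}\hline
$K_M$ & Spatial degradation known & Spatial degradation unknown\\ \hline
$1$ & polynomial time & polynomial time\\
$2$ & NP-hard, tractable if stable & randomized polynomial time\\
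$3$ & hard to estimate even if stable & NP-hard, tractable if stable\\
$\ge4$ & hard to estimate even if stable & hard to estimate even if stable\\ \hline
\end{tabular}
\end{table}

\noindent{\bf Notation.} Tensors are underlined. The symbols $\circ$, $\otimes$ and $\oplus$ denote the outer product, the Kronecker product and the direct sum. We write $\Id$ for an identity matrix, $\mathbf 1$ for an all-one vector, $e_s$ for a coordinate vector, $\col A$ for the column space and $A^\dagger$ for the pseudo-inverse. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. All projectors are orthogonal, and $\Pi_{\mathcal U}$ projects onto the subspace $\mathcal U$.

\section{Background}
\subsection{The {\sf LL1} Model and Its Recoverability}
Under the {\sf LL1} model \cite{Lathauwer,Qian}, the SRI is
\[
\tY_S=\sum_{r=1}^R S_r\circ c_r,\qquad \rank S_r\le L_r .
\]
Here $S_r\in\RR^{I_M\times J_M}$ is the abundance map of material $r$, and $c_r\in\RR^{K_H}$ is its endmember. We call the tuple $(S_r,c_r)_{r\le R}$ a {\it scene}. The HSI is obtained by applying full-row-rank matrices $P_1\in\RR^{I_H\times I_M}$ and $P_2\in\RR^{J_H\times J_M}$ to the two spatial modes. The MSI is obtained by applying $P_M\in\RR^{K_M\times K_H}$ to the spectral mode.

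For $L_r=L$, Theorem~1 of \cite{Ding} gives recoverability of a generic scene when $I_MJ_M\ge L^2R$, $I_HJ_H\ge LR$ and
\begin{equation}\label{eq:size}
\min(\lfloor I_M/L\rfloor,R)+\min(\lfloor J_M/L\rfloor,R)+\min(K_M,R)\ge 2R+2 .
\end{equation}
Theorem~2 there treats unknown $P_1,P_2$, with $I_H,J_H$ in place of $I_M,J_M$.

\subsection{Complexity of Low-Rank Problems}
Tensor rank is NP-hard \cite{Hastad,HillarLim} and is as hard as solving polynomial equations \cite{Shitov,Schaefer}. Matrix completion remains hard under incoherence, assuming the hardness of approximate graph coloring \cite{Hardt}. Those reductions use a growing number of slices or an arbitrary sampling pattern, and HSR offers neither. On the positive side, the rank of a two-slice tensor follows from the Kronecker form \cite{JaJa}. Completion problems for pencils \cite{Cabral} and for banded matrices \cite{Woerdeman} are also well understood.

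\section{Complexity of Coupled {\sf LL1} Decomposition for HSR}
\subsection{Problem Formulation}
A {\it library} is a pair of rational matrices $(C,P_M)$ in which $C=[c_1,\dots,c_R]$ has full column rank. Its {\it signatures} are the vectors $\bar c_r=P_Mc_r$. The library is fixed. The input consists of rational data and integers $L_r\ge0$, and the unknowns are real. The non-blind problem is
\begin{equation}\tag{NB}
\text{find } \{S_r\}\ \text{ s.t. }\ \tY_H=\sum_r (P_1S_rP_2^\top)\circ c_r,\quad \tY_M=\sum_r S_r\circ\bar c_r,\quad \rank S_r\le L_r .
\end{equation}
In the semi-blind problem, $P_1$ and $P_2$ are not used:
\begin{equation}\tag{SB}
\text{find } \{S_r,\widetilde S_r\}\ \text{ s.t. }\ \tY_H=\sum_r \widetilde S_r\circ c_r,\quad \tY_M=\sum_r S_r\circ\bar c_r,\quad \rank S_r,\ \rank\widetilde S_r\le L_r .
\end{equation}
Treating $C$ as a further unknown gives exactly the two criteria of \cite{Ding}. A scene is {\it recoverable} if all solutions for its data produce the same SRI.

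A {\it circuit} is a linearly dependent subfamily of the signatures all of whose proper subfamilies are independent. Let $\kappa$ be the largest size of a circuit, with $\kappa=0$ if there is none. The {\it level} of the problem is
\[
\nu=\kappa+1\ \text{ for (NB)},\qquad \nu=\kappa\ \text{ for (SB)}.
\]
The library is {\it in general position} if any $\min(K_M,R)$ signatures are independent. In that case $\kappa=0$ for $R\le K_M$, and $\kappa=K_M+1$ for $R>K_M$. A {\it circuit library} is one whose $R$ signatures form a single circuit. The main example is $R=K_M+1$ in general position.

Our lower bounds do not rely on a contrived blur. A {\it sensor family} assigns to each integer $N$, in time polynomial in $N$, rational full-row-rank matrices $P_1,P_2$ that each have at least $N$ rows and nullity at least $N$. It is {\it well conditioned} if all their singular values lie in a fixed interval $[1/\sigma,\sigma]$. Averaging over disjoint $4\times4$ pixel blocks is an example.

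\subsection{Complexity Analysis}
The following reformulation explains the level. Take a circuit library, with $\sum_r g_r\bar c_r=0$ and all $g_r$ nonzero and rational. The solutions of the MSI equation are
\begin{equation}\label{eq:oneX}
S_r=g_r(X-M_r),
\end{equation}
where the $M_r$ are computed from the data and $X$ is free. The bound $\rank S_r\le L_r$ says that the graph of $X$ meets the graph of $M_r$ in dimension at least $J_M-L_r$. The HSI equation of (NB) is one more condition of this kind. We are therefore seeking a subspace that has large intersections with $\nu$ given subspaces.

Systems of three, four and five subspaces have finite, tame and wild representation type, respectively \cite{GP,CB}. Our theorems give computational counterparts of these three regimes.

\begin{theorem}\label{thm:easy}
Fix a library with known $C$, and suppose that $\nu\le3$. For (NB), a deterministic polynomial-time algorithm finds a solution or reports that there is none. For (SB), a randomized polynomial-time algorithm finds a solution with probability at least $2/3$ whenever one exists, and never returns a false one.
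\end{theorem}
The proof is given in Appendix~\ref{app:easy}. It makes no genericity assumption and puts no restriction on the ranks.

\begin{theorem}\label{thm:hard}
Fix a library and a sensor family, and suppose that $\nu\ge4$.
\begin{enumerate}
\item[(a)] Deciding whether a solution exists is NP-hard.
\item[(b)] Deciding whether a given scene is recoverable is coNP-hard.
\end{enumerate}
This holds on instances with $L_r=L$ on one circuit and $L_r=0$ elsewhere, and on which every solution has $S_r\ge0$ entrywise. For a circuit library, (a) and (b) also hold when $C$ is an unknown.
\end{theorem}
The proof is in Appendices~\ref{app:red} and \ref{app:hard}.

\begin{remark}
By part (b), no necessary and sufficient recoverability condition can be checked in polynomial time at these levels, unless $\mathrm P=\mathrm{NP}$. The hard instances have $I_H,J_H\ge\kappa L$. For a circuit library they thus satisfy the size conditions of both theorems in \cite{Ding}, including \eqref{eq:size}. They are not generic, and we make no claim about random scenes.
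\end{remark}

\section{Stable Scenes: An Algorithm and Its Limit}
A hard instance would matter little if the slightest noise destroyed its solution. We therefore turn to scenes that are determined robustly.

A {\it model} is a tuple $(S_r',c_r')_{r\le R}$, together with $\widetilde S_r'$ for (SB), that obeys the rank bounds. Its endmembers need not be the true ones. Its SRI is $\tY_S'=\sum_rS_r'\circ c_r'$. Its {\it misfit} $\delta$ is the sum of the Frobenius norms of its HSI and MSI residuals. It is {\it $\beta$-bounded} if each of its matrices and vectors has spectral norm at most $\beta$.

\begin{definition}\label{def:stable}
A scene is {\it $(\beta,\gamma)$-stable} if it is $\beta/2$-bounded, if it is recoverable even with $C$ unknown, and if every $\beta$-bounded model satisfies
\[
\|\tY_S'-\tY_S\|_F\le\gamma\,\delta ,
\]
where $\delta$ is the misfit to the noiseless data.
\end{definition}

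Suppose that the two images of a stable scene are corrupted by noise of total norm $\eta$. Then a $\beta$-bounded model of least misfit has error at most $2\gamma\eta$. We keep $\beta$ and $\gamma$ fixed as the image grows.

\subsection{Level Four}
\begin{theorem}\label{thm:tame}
Fix a circuit library with $\nu=4$, a well-conditioned sensor family, and $\beta,\gamma>0$. There is a randomized algorithm that, given $C$ and the noiseless instance of any $(\beta,\gamma)$-stable scene, returns its SRI with probability one. The number of operations is polynomial in the image size. An operation is an exact arithmetic step, a comparison, a Gaussian draw, or the computation of the roots of a univariate polynomial.
\end{theorem}
The proof is in Appendix~\ref{app:tame}. At this level, the only exponential search is over subsets of certain eigenvalues. Stability keeps the correct eigenvalues a constant distance away from the incorrect ones, so boundedly many subsets need to be tried. The degree of the polynomial is large, and the algorithm is not meant for practical use.

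\subsection{Level Five and Above}
\begin{theorem}\label{thm:wild}
Fix a circuit library with $\nu\ge5$, a well-conditioned sensor family, and $\epsilon\in(0,1)$. For every sufficiently large $\beta$ there is a $\gamma$ such that the following holds unless $\mathrm{NP}=\mathrm{RP}$. No randomized polynomial-time algorithm, given $C$, $P_1$, $P_2$ and the noiseless instance, returns $\widehat{\tY}$ with
\[
\|\widehat{\tY}-\tY_S\|_F\le(1-\epsilon)\|\tY_S\|_F
\]
with probability at least $2/3$ for every $(\beta,\gamma)$-stable scene with equal rank bounds. The abundance maps are allowed to have either sign.
\end{theorem}
The proof is in Appendix~\ref{app:wild}. The error level is optimal, because $\widehat{\tY}=0$ has relative error one. The estimate need not follow the {\sf LL1} model, so the theorem also applies to rank surrogates and to learned estimators that run in polynomial time.

\begin{remark}
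Ringel \cite{Ringel} showed that subrepresentations in wild systems can form arbitrary projective varieties. That algebraic fact does not give estimates uniform in the size. For those we use representations with a spectral gap, an idea familiar from dimension expanders \cite{LZ}, together with the strong probabilistically checkable proofs of Paradise \cite{Paradise}.
\end{remark}

\section{Conclusion}
For fixed and known endmembers, the worst-case complexity of coupled {\sf LL1} fusion is governed by the largest circuit of the multispectral signatures. A known spatial degradation counts as one more band. For circuit libraries, stability restores tractability in exact arithmetic at the first hard level. From the next level on, it does not permit any nontrivial worst-case estimate unless $\mathrm{NP}=\mathrm{RP}$. Efficient recovery there must use more than stable recoverability, such as randomness of the scene or further priors.

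We have not determined the complexity of the easy levels when $C$ is unknown. Also open are stable scenes at level four beyond circuit libraries, and stable scenes with nonnegative abundance maps.

\begin{thebibliography}{99}
\bibitem{Yokoya} N. Yokoya, C. Grohnfeldt, and J. Chanussot, ``Hyperspectral and multispectral data fusion: A comparative review of the recent literature,'' {\it IEEE Geosci. Remote Sens. Mag.}, 2017.
\bibitem{Kanatsoulis} C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, ``Hyperspectral super-resolution: A coupled tensor factorization approach,'' {\it IEEE Trans. Signal Process.}, 2018.
\bibitem{Prevost} C. Pr\'evost, K. Usevich, P. Comon, and D. Brie, ``Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms,'' {\it IEEE Trans. Signal Process.}, 2020.
\bibitem{Ding} M. Ding, X. Fu, T.-Z. Huang, J. Wang, and X.-L. Zhao, ``Hyperspectral super-resolution via interpretable block-term tensor modeling,'' arXiv:2006.10248, 2020.
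\bibitem{DingFu} M. Ding and X. Fu, ``Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability,'' arXiv:2512.19489, 2025.
\bibitem{Song} J. Song, S. Shrestha, and X. Fu, ``Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability,'' arXiv:2603.21510, 2026.
\bibitem{LiMaWu} Q. Li, W.-K. Ma, and Q. Wu, ``Hyperspectral super-resolution: Exact recovery in polynomial time,'' in {\it Proc. IEEE SSP}, 2018.
\bibitem{Domanov} I. Domanov and L. De Lathauwer, ``On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms,'' {\it SIAM J. Matrix Anal. Appl.}, 2020.
\bibitem{Lathauwer} L. De Lathauwer, ``Decompositions of a higher-order tensor in block terms, Part II: Definitions and uniqueness,'' {\it SIAM J. Matrix Anal. Appl.}, 2008.
\bibitem{Qian} Y. Qian, F. Xiong, S. Zeng, J. Zhou, and Y. Y. Tang, ``Matrix-vector nonnegative tensor factorization for blind unmixing of hyperspectral imagery,'' {\it IEEE Trans. Geosci. Remote Sens.}, 2017.
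\bibitem{Hastad} J. H{\aa}stad, ``Tensor rank is NP-complete,'' {\it J. Algorithms}, 1990.
\bibitem{HillarLim} C. J. Hillar and L.-H. Lim, ``Most tensor problems are NP-hard,'' {\it J. ACM}, 2013.
\bibitem{Shitov} Y. Shitov, ``How hard is the tensor rank?'' arXiv:1611.01559, 2016.
\bibitem{Schaefer} M. Schaefer and D. \v{S}tefankovi\v{c}, ``The complexity of tensor rank,'' arXiv:1612.04338, 2016.
\bibitem{Hardt} M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, ``Computational limits for matrix completion,'' in {\it Proc. COLT}, 2014.
\bibitem{JaJa} J. Ja'Ja', ``Optimal evaluation of pairs of bilinear forms,'' {\it SIAM J. Comput.}, 1979.
\bibitem{Cabral} I. Cabral and F. C. Silva, ``Unified theorems on completions of matrix pencils,'' {\it Linear Algebra Appl.}, 1991.
\bibitem{Woerdeman} H. J. Woerdeman, ``Minimal rank completions of partial banded matrices,'' {\it Linear Multilinear Algebra}, 1993.
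\bibitem{GP} I. M. Gelfand and V. A. Ponomarev, ``Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space,'' {\it Colloq. Math. Soc. J\'anos Bolyai}, vol.~5, 1972.
\bibitem{CB} W. Crawley-Boevey, {\it Lectures on Representations of Quivers}, Oxford, 1992.
\bibitem{Ringel} C. M. Ringel, ``Quiver Grassmannians for wild acyclic quivers,'' {\it Proc. Amer. Math. Soc.}, 2018.
\bibitem{LZ} A. Lubotzky and E. Zelmanov, ``Dimension expanders,'' {\it J. Algebra}, 2008.
\bibitem{Paradise} O. Paradise, ``Smooth and strong PCPs,'' in {\it Proc. ITCS}, 2020; ECCC TR19-023.
\bibitem{Asai} S. Asai, ``Semibricks,'' {\it Int. Math. Res. Not.}, 2020.
\bibitem{Lubotzky} A. Lubotzky, {\it Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.
\bibitem{VV} L. G. Valiant and V. V. Vazirani, ``NP is as easy as detecting unique solutions,'' {\it Theoret. Comput. Sci.}, 1986.
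\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, ``Optimization, approximation, and complexity classes,'' {\it J. Comput. Syst. Sci.}, 1991.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:easy}}\label{app:easy}
Since $C$ has full column rank, the equation $\tY_H=\sum_rH_r\circ c_r$ either is inconsistent or determines the matrices $H_r$. We reject the instance unless it is consistent and $h_r:=\rank H_r\le L_r$ for all $r$.

Join two materials if they lie in a common circuit, and call the connected components {\it groups}. The spans of the groups are independent, since a dependence among their bases would contain a circuit meeting two groups. Hence the MSI equation is inconsistent or splits into one equation per group. A material with $\bar c_r=0$ forms a group by itself. For it we take $S_r=P_1^\dagger H_r(P_2^\dagger)^\top$ in (NB), and $S_r=0$ in (SB).

If $\kappa\le2$, every other group spans a line. If $\kappa=3$, every group spans at most a plane. To see this, keep one signature from each parallel class. If two circuits of size three shared a signature and spanned different planes, their other four signatures would form a circuit.

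\subsection{The Non-blind Problem}
Here $\kappa\le2$. After rescaling the materials and changing the spatial bases, the equations of a group read
\[
\sum_rS_r=M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix},\qquad P_1S_rP_2^\top=H_r,\qquad P_i=[\Id,0].
\]
We reject unless $M_{11}=\sum_rH_r$. Factor $H_r=\widetilde A_r\widetilde B_r^\top$ with inner dimension $h_r$, and concatenate these factors into $\widetilde A$ and $\widetilde B$. We claim that a solution exists if and only if there are $A',B'$ such that
\[
G=M-\begin{bmatrix}\widetilde A\\A'\end{bmatrix}\begin{bmatrix}\widetilde B\\B'\end{bmatrix}^\top\quad\text{satisfies}\quad \rank G\le\sum_r(L_r-h_r).
\]

Given a solution, put $A_r=S_rP_2^\top(\widetilde B_r^\top)^\dagger$ and $B_r^\top=\widetilde A_r^\dagger P_1S_r$. Then $P_1A_r=\widetilde A_r$ and $P_2B_r=\widetilde B_r$. Wedderburn's rank reduction formula gives $\rank(S_r-A_rB_r^\top)=\rank S_r-h_r$. Summing over $r$ produces a suitable $G$.

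Conversely, any such $G$ satisfies $P_1GP_2^\top=0$. Write $G=\sum_ja_jb_j^\top$, where the $a_j$ form a basis of $\col G$ that extends a basis of $\col(GP_2^\top)$. Each term has $P_1a_j=0$ or $P_2b_j=0$, so the HSI does not see it. Give material $r$ its own block of the product above, together with at most $L_r-h_r$ of these terms. This proves the claim.

By the Schur complement, $\rank G+\sum_rh_r$ is the rank of
\[
\begin{bmatrix}\Id&\widetilde B^\top&B'^\top\\ \widetilde A&M_{11}&M_{12}\\ A'&M_{21}&M_{22}\end{bmatrix}.
\]
Minimizing this rank is a banded completion problem \cite{Woerdeman}. We include a short solution. The middle block row and block column are fully known. Pivoting on nonzero entries of the central block therefore keeps the pattern and only translates the unknown corners. So we may assume that the central block is zero.

The rank is then the sum of the ranks of the middle block column, the middle block row, and $\Gamma^\top O\Phi$. Here $O$ is the matrix of the four corner blocks. The columns of $\Gamma$ and $\Phi$ are bases of the left kernel of the middle column and the right kernel of the middle row, with the central block omitted. Choose
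\[
\Gamma=\begin{bmatrix}\Gamma_1&\Gamma_1'&0\\0&\Gamma_3'&\Gamma_3\end{bmatrix},
\]
where the first and last block columns span all kernel vectors supported on the respective block. Then $[\Gamma_1,\Gamma_1']$ and $[\Gamma_3',\Gamma_3]$ have full column rank. Choose $\Phi$ in the same way.

In the $3\times3$ block matrix $\Gamma^\top O\Phi$, one unknown corner contributes an arbitrary matrix in block rows $1,2$ and block columns $2,3$. The other contributes an arbitrary matrix in block rows $2,3$ and block columns $1,2$. Only the blocks $(1,1)$ and $(3,3)$ are fixed. The minimum rank is the larger of their ranks, and it is attained by factoring both with that inner dimension. All these steps amount to a fixed number of Gaussian eliminations.

\subsection{The Semi-blind Problem}
Here $\kappa\le3$, and the HSI plays no further role. Merge parallel signatures and add their rank bounds. This is harmless, since a matrix splits into as many rank-one terms as its rank. A group spanning a line now requires only a rank test.

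For a group spanning a plane, we may assume that $\bar c_r=(1,\lambda_r)^\top$ with distinct rational $\lambda_r$, and that $L_r\le I_M$. Put $\Lambda=\bigoplus_r\lambda_r\Id_{L_r}$. We must write the two slices as $Y_1=AB^\top$ and $Y_2=A\Lambda B^\top$.

The pair $(Z_1,Z_2)=(A,A\Lambda)$ has the property that the kernels of $Z_2-\lambda_rZ_1$, $r\le R$, together span its domain. This property passes to each block of its real Kronecker form, with the following consequences.
\begin{itemize}
\item For a $k\times(k+1)$ block, each kernel is a line. Hence $k+1\le R$.
\item For a $(k+1)\times k$ block, all the kernels vanish. Hence $k=0$.
\item For an indecomposable regular block, at most one kernel is nonzero, and it is a line. Hence the block is the $1\times1$ pair $(1,\lambda_r)$.
\end{itemize}
There are at most $2R+1$ block types, and so only polynomially many possible Kronecker forms $(Z_1^0,Z_2^0)$ of size $I_M\times\sum_rL_r$. For each of them, consider the linear systems
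\[
\Gamma Y_k=Z_k^0B'\quad(k=1,2),\qquad Z_2^0\Phi=Z_1^0\Phi\Lambda
\]
in the unknowns $\Gamma,B',\Phi$. If the instance is feasible, then for the right form they have a solution with $\Gamma$ and $\Phi$ invertible. Conversely, any such solution yields $A=\Gamma^{-1}Z_1^0\Phi$ and $B^\top=\Phi^{-1}B'$. By the Schwartz--Zippel lemma, a random rational point of the solution space has $\det\Gamma\det\Phi\ne0$ with high probability if any real point does. This completes the proof.

\section{A Reduction from Boolean Constraints}\label{app:red}
Theorems~\ref{thm:hard} and \ref{thm:wild} use the same construction. Throughout this appendix, the library is a circuit library with $\nu\ge4$ and dependence vector $g$.

\subsection{Encoding the Constraints}
Consider Boolean variables $x_1,\dots,x_m$ and a list of constraints. Each constraint is a clause or requires certain variables to be equal. Give each variable $w$ {\it slots}, and put $n=mw$. Assign to every occurrence of a variable a separate slot of that variable. Unassigned slots are {\it free}.

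For $b\in\{0,1\}$, define the $n\times n$ matrix $\Psi_b$ by $\Psi_be_s=e_s$, with two exceptions.
\begin{itemize}
\item Suppose that $s$ belongs to a clause with slot set $\mathcal Q$, and that its literal is false when the variable equals $b$. Then $\Psi_be_s=e_s-|\mathcal Q|^{-1}\sum_{q\in\mathcal Q}e_q$.
\item On the slots of an equality constraint, $\Psi_1$ is a cyclic shift.
\end{itemize}
For an assignment $x$, let $\Delta_x$ be the diagonal matrix that carries the value $x_i$ on the slots of variable $i$. Put
\[
\Psi=[\Psi_0,\Psi_1],\qquad E=\begin{bmatrix}\Id\\-\Id\end{bmatrix},\qquad F=E\Psi,\qquad U_x=\begin{bmatrix}\Id-\Delta_x\\ \Delta_x\end{bmatrix}.
\]
The matrix $\Psi U_x$ is the identity on the free slots and has one diagonal block per constraint. {\it That block is invertible exactly when $x$ satisfies the constraint.} Indeed, the determinant of a clause block is the fraction of true literals. An equality block is a permutation matrix if the values agree, and has a repeated column otherwise. Each constraint can be satisfied on its own, so $\Psi$ has full row rank.

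For a satisfying assignment, define
\[
X_x=U_x(\Psi U_x)^{-1}[\Delta_x,\ \Delta_x-\Id].
\]
Direct multiplication gives
\begin{equation}\label{eq:Xx}
X_xU_x=0,\qquad X_xE=U_x(\Psi U_x)^{-1},\qquad X_xFU_x=U_x,\qquad \Psi X_xE=\Id .
\end{equation}
The first two identities determine $X_x$. This is because $[U_x,E]$ splits into $2\times2$ blocks with entries in $\{0,\pm1\}$ and determinant $\pm1$.

Let $V_{i,b}\subset\RR^{2n}$ be the coordinate subspace of the slots of variable $i$ in half $b$. For a set $\Omega$ of pairs $(i,b)$, let $\Pi_\Omega$ project onto the sum of the corresponding $V_{i,b}$. Note that $\col U_x=\bigoplus_iV_{i,x_i}$.

\subsection{The HSR Instance}
Let $T_1,T_2$ be $2n\times2n$ matrices that preserve every $V_{i,b}$, with $T_1$ and $T_1+\Id$ invertible. They will be chosen later. Take a rational $t>0$ with $t\|F\|\max(1,\|T_1\|,\|T_2\|)\le1/2$. Let $N_1,\dots,N_R$ be the first $R$ entries of the list
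\[
t\cdot(0,-\Id,T_1,T_2,0,0,\dots)\ \text{ for (NB)},\qquad t\cdot(0,-\Id,T_1,\Id,T_2,0,\dots)\ \text{ for (SB)}.
\]
Thus $T_1$ always occurs, and $T_2$ occurs when $\nu\ge5$. Put $M_r=N_r(\Id+FN_r)^{-1}$. For every $X$, with $Z=\Id-XF$,
\begin{align}
(X-M_r)(\Id+FN_r)&=X-ZN_r,\label{eq:mob}\\
(\Id+N_rF)(M_r-M_q)(\Id+FN_q)&=N_r-N_q.\label{eq:diff}
\end{align}
By \eqref{eq:diff}, $M_r-M_q$ is invertible for distinct $r,q\le3$.

Add $R$ {\it padding blocks} of $2n$ coordinates each. Let $D_r$ be the $2Rn\times2Rn$ projector onto the $r$th block. Set $L_r=L=3n$, and take $P_1,P_2$ from the sensor family with $N=RL$. We need rational matrices $\Theta_i,\Gamma_i$ of full column rank such that
\begin{equation}\label{eq:embed}
P_1\Theta_1=\Gamma_1(\Psi\oplus\Id),\qquad P_2\Theta_2=\Gamma_2(E^\top\oplus\Id).
\end{equation}
Let $W_i$ have $(2R+2)n$ mutually orthogonal rational columns in $\ker P_i$, with norms in $[1,2]$. We can then take
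\begin{equation}\label{eq:theta}
\Gamma_i=\begin{bmatrix}\Id\\0\end{bmatrix},\qquad \Theta_1=P_1^\dagger\Gamma_1(\Psi\oplus\Id)+W_1,\qquad \Theta_2=P_2^\dagger\Gamma_2(E^\top\oplus\Id)+W_2 .
\end{equation}
The two summands of $\Theta_i$ have orthogonal ranges, so $\Theta_i$ has full column rank and $\|\Theta_i^\dagger\|\le1$. Define
\[
S_r(X)=g_r\Theta_1\big((X-M_r)\oplus D_r\big)\Theta_2^\top,\qquad H_r=g_r\Gamma_1\big((\Id-\Psi M_rE)\oplus D_r\big)\Gamma_2^\top .
\]
The instance is $\tY_M=\sum_rS_r(0)\circ\bar c_r$ and $\tY_H=\sum_rH_r\circ c_r$. Computing it does not require a satisfying assignment.

If $x$ is satisfying, then $(S_r(X_x),c_r)$ is a scene with exactly these data. The MSI equation holds because $\sum_rg_r\bar c_r=0$. The HSI equation holds by \eqref{eq:Xx} and \eqref{eq:embed}. Finally, $X_x$ and $\Id-X_xF$ both vanish on $\col U_x$, and $N_r$ preserves this space. So \eqref{eq:mob} gives $\rank(X_x-M_r)\le n$, and hence $\rank S_r(X_x)\le3n$.

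\subsection{Decoding a Model with Small Misfit}
Fix a $\beta$-bounded model with misfit $\delta$. Let $\rho$ be an upper bound for $\beta$, $1/t$, $\|P_i\|$ and $\|T_2\|$, and for the norms of $\Psi,\Theta_i,\Gamma_i,T_1,T_1+\Id$ and of their pseudo-inverses. Implied constants below depend only on $\rho$ and the library. We call a matrix {\it bounded} if its spectral norm is $O(1)$, and we write
\[
A\approx A'\quad\text{for}\quad\|A-A'\|_F=O(\delta).
\]
This relation is preserved under multiplication by bounded matrices. For $\delta=0$ it means equality, whatever $\rho$ is. We will use the identity
\begin{equation}\label{eq:proj}
\|\Pi-\Pi'\|_F=\sqrt2\,\|(\Id-\Pi)\Pi'\|_F\quad\text{for projectors of equal rank.}
\end{equation}

\begin{lemma}\label{lem:decode}
There is a constant $\delta_0>0$ such that the following holds if $\delta\le\delta_0\sqrt n$. After permuting and rescaling the terms of the model, $\|C'-C\|_F=O(\delta/\sqrt n)$. Moreover, there are a bounded matrix $X$ and a projector $\Pi$ of rank $n$ such that, for all $r$,
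\[
S_r'\approx S_r(X),\qquad X\Pi\approx0,\qquad XF\Pi\approx\Pi,\qquad(\Id-\Pi)N_r\Pi\approx0 .
\]
\end{lemma}

\begin{IEEEproof}
{\it Step 1: the endmembers.} Let $H_r'$ be $P_1S_r'P_2^\top$ for (NB) and $\widetilde S_r'$ for (SB). Let $\mathbf H$ and $\mathbf H'$ have the vectorized $H_r$ and $H_r'$ as columns. Then $\mathbf H'C'^\top\approx\mathbf HC^\top$. Both $\mathbf H$ and $\mathbf H'$ have norm $O(\sqrt n)$. For $a\in\RR^R$, the matrix $\Gamma_1^\dagger(\sum_ra_rH_r)(\Gamma_2^\dagger)^\top$ contains the block $\sum_ra_rg_rD_r$. So the least singular value of $\mathbf H$ is at least a constant times $\sqrt n$.

The matrix $B=(C^\dagger C')^\top$ is bounded, and $\mathbf H'B\approx\mathbf H$. For small $\delta_0$ it follows that $B$ has a bounded inverse, and so $\mathbf H'\approx\mathbf HB^{-1}$. Let $a$ be a column of $B^{-1}$. Then $\sum_ra_rg_rD_r$ is within $O(\delta)$ of a matrix of rank at most $3n$. Each $D_r$ has rank $2n$, so the second largest of the numbers $|a_rg_r|$ is $O(\delta/\sqrt n)$.

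Hence $B^{-1}$ is within $O(\delta/\sqrt n)$ of a matrix with one nonzero entry per column. For small $\delta_0$ that matrix has a bounded inverse, so it is a scaled permutation. After permuting the terms and rescaling them by bounded factors, we have $\mathbf H'\approx\mathbf H$. This gives $\mathbf H(C'-C)^\top\approx0$, and thus $\|C'-C\|_F=O(\delta/\sqrt n)$. Since $\|S_r'\|_F=O(\sqrt n)$, replacing $C'$ by $C$ changes the misfit and the SRI by $O(\delta)$. We make this replacement.

{\it Step 2: removing the padding.} Put $\widehat X=(S_1'-S_1(0))/g_1$, which is bounded. The signatures $\bar c_2,\dots,\bar c_R$ are independent, so the MSI equation gives $S_r'\approx S_r(0)+g_r\widehat X$ for all $r$. For distinct $r,q\le3$,
\[
S_r'/g_r-S_q'/g_q\approx A_{rq}:=\Theta_1\big((M_q-M_r)\oplus(D_r-D_q)\big)\Theta_2^\top .
\]
By \eqref{eq:diff}, $A_{rq}$ has rank $6n$ and a bounded pseudo-inverse. Let $\Pi'$ project onto a space of dimension $6n$ that contains $\col S_r'$ and $\col S_q'$. Then $(\Id-\Pi')A_{rq}\approx0$, and \eqref{eq:proj} gives $\Pi'\approx A_{rq}A_{rq}^\dagger$. Since $\col S_r(0)\subset\col A_{rq}$, we obtain $\widehat X\approx A_{rq}A_{rq}^\dagger\widehat X$.

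It follows that $\widehat X\approx\Theta_1\Theta_1^\dagger\widehat X$, and that the rows of $\Theta_1^\dagger\widehat X$ in padding blocks other than $r$ and $q$ are $\approx0$. Every padding block is missed by one of the three pairs $\{r,q\}$. The same argument applies to the transposes. Therefore $\widehat X\approx\Theta_1(X\oplus0)\Theta_2^\top$, where $X$ is the leading $2n\times2n$ block of $\Theta_1^\dagger\widehat X(\Theta_2^\dagger)^\top$. This proves $S_r'\approx S_r(X)$.

Call a $2n\times2n$ matrix $A$ {\it deficient} if $AQ\approx0$ for some $Q$ with $n$ orthonormal columns. The matrix $(X-M_r)\oplus D_r$ is within $O(\delta)$ of rank $3n$. Hence $\sum_j\min(\sigma_j,1)^2=O(\delta^2)$, where the sum is over the $n$ smallest singular values of $X-M_r$. These singular values are $O(1)$, so $X-M_r$ is deficient. By \eqref{eq:mob}, so is $X-ZN_r$.

For (NB), the HSI equation also gives $\Psi XE\approx\Id$. Then $\Psi Z\approx0$, so $Z\approx(\Id-\Psi^\dagger\Psi)Z$, and $Z$ is deficient too.

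{\it Step 3: an almost invariant subspace.} Put $G=[X,Z]$. Since $XF+Z=\Id$, this matrix has a bounded right inverse, and its kernel has dimension $2n$. The matrices $X$ and $X+tZ$ are deficient. So is $Z$ for (NB), and so is $X-tZ$ for (SB). In both cases we obtain pairwise independent vectors $v_1,v_2,v_3\in\RR^2$, and matrices $Q_j$ with $n$ orthonormal columns, such that $G(v_j\otimes Q_j)\approx0$.

Let $\Phi=([v_1,v_2]\otimes\Id)(Q_1\oplus Q_2)$. It has rank $2n$ and a bounded pseudo-inverse, and $G\Phi\approx0$. By \eqref{eq:proj}, $\Pi_{\ker G}\approx\Phi\Phi^\dagger$. Consequently,
\begin{equation}\label{eq:ker}
A\text{ bounded and }GA\approx0\quad\Longrightarrow\quad A\approx\Phi\Phi^\dagger A .
\end{equation}
Apply this to $A=v_3\otimes Q_3$. Both coordinates of $v_3$ in the basis $v_1,v_2$ are nonzero, so $(\Id-Q_jQ_j^\top)Q_3\approx0$ for $j=1,2$. By \eqref{eq:proj}, all three projectors $Q_jQ_j^\top$ are $\approx\Pi:=Q_1Q_1^\top$. Therefore
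\[
X\Pi\approx0,\qquad Z\Pi\approx0,\qquad \big((\Id-\Pi)\oplus(\Id-\Pi)\big)\Phi\approx0 .
\]
The second relation says that $XF\Pi\approx\Pi$.

Finally, take $Q$ with $n$ orthonormal columns and $(X-ZN_r)Q\approx0$. Apply \eqref{eq:ker} to the matrix obtained by stacking $Q$ on $-N_rQ$. This gives $(\Id-\Pi)Q\approx0$ and $(\Id-\Pi)N_rQ\approx0$. Hence $QQ^\top\approx\Pi$ and $(\Id-\Pi)N_r\Pi\approx0$.
\end{IEEEproof}

\begin{lemma}\label{lem:assign}
In Lemma~\ref{lem:decode}, suppose that $\Pi\approx\Pi_\Omega$ for some $\Omega$. Then there is an assignment $x$ that violates $O(\delta^2)$ constraints and satisfies
\begin{equation}\label{eq:near}
XU_x\approx0,\qquad XE\,\Psi U_x\approx U_x .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $J$ be the projector in $\RR^n$ onto the slots of those variables $i$ for which both $(i,0)$ and $(i,1)$ lie in $\Omega$. Then $EJ=\Pi_\Omega EJ$, so $XEJ\approx0$ and $\Pi\approx XE(\Id-J)\Psi\Pi$. The right-hand side has rank at most $n-\rank J$. By the Eckart--Young theorem, $\rank J=O(\delta^2)$.

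Also $|\rank\Pi_\Omega-n|\le\|\Pi-\Pi_\Omega\|_F^2=O(\delta^2)$. So the variables with neither pair in $\Omega$ also own $O(\delta^2)$ slots. Correcting $\Omega$ on these two sets of variables gives an assignment $x$ with $\Pi\approx U_xU_x^\top$, and \eqref{eq:near} follows.

Since $U_x$ has orthonormal columns, the second relation in \eqref{eq:near} shows that $\Psi U_x$ has nullity $O(\delta^2)$. Each violated constraint contributes at least one to this nullity.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
Choose a largest circuit and set $L_r=0$ outside it. This reduces the theorem to circuit libraries.

Take a formula in conjunctive normal form (CNF) in which every variable occurs. Replace each occurrence by a new variable, and tie the copies of each old variable together with one equality constraint. Satisfying assignments are preserved bijectively, and $w=2$ slots suffice. Number the planes $V_{i,b}$ by $j=1,\dots,2m$, and let $T_1=T_2$ act on the $j$th plane as
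\[
\begin{bmatrix}0&j\\-j&0\end{bmatrix}.
\]
The characteristic polynomials $\lambda^2+j^2$ are distinct and irreducible over $\RR$. So every real invariant subspace of $T_1$ is a sum of planes $V_{i,b}$.

The instance of Appendix~\ref{app:red} is computable in polynomial time. Apply Lemma~\ref{lem:decode} with $\delta=0$ to any solution, with $C$ known or unknown. The range of $\Pi$ is invariant under $T_1$, so $\Pi=\Pi_\Omega$ for some $\Omega$. Lemma~\ref{lem:assign} and \eqref{eq:Xx} then give $X=X_x$ for a satisfying assignment $x$. Conversely, every satisfying assignment gives a solution. Different assignments give different SRIs, because $\ker X_x=\col U_x$ and $C$ has full column rank. Thus {\it the SRIs consistent with the data correspond bijectively to the satisfying assignments}. This proves (a).

For (b), add a new variable $y$ to every clause of a given CNF formula, and add the clauses $\neg y\vee\neg x_i$ for all $i$. The assignment $y=1$, $x=0$ is satisfying. It is the only one exactly when the original formula is unsatisfiable. Its scene is computable in polynomial time, and is recoverable exactly in that case.

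It remains to make the abundance maps nonnegative. Pick one coordinate in each padding block $r$. Add $\tau\,\mathrm{sign}(g_r)\mathbf 1$ to that column of $\Theta_1$, and add $\tau\mathbf 1$ to that column of $\Theta_2$. Update the matching columns of $\Gamma_1,\Gamma_2$ so that \eqref{eq:embed} still holds. Each of the four matrices undergoes a rank-one update, so each loses full column rank for at most one value of $\tau$.

Every entry of $S_r(X_x)$ is now a quadratic polynomial in $\tau$ with leading coefficient $|g_r|$. Its other coefficients have polynomial bit length, uniformly in $x$. A suitable $\tau$ of polynomial bit length therefore makes all entries positive. The argument above used only \eqref{eq:embed} and full column rank, so it is unaffected. This completes the proof.

\section{Proof of Theorem \ref{thm:tame}}\label{app:tame}
We work with complex representations of the four-subspace quiver. Such a representation consists of a central space and four linear maps into it, and it has a dimension vector $a=(a_0;a_1,\dots,a_4)$. A {\it brick} is a representation whose endomorphism ring is $\CC$. We use the following standard facts \cite{GP,CB}.

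The Euler form $\dim\mathrm{Hom}-\dim\mathrm{Ext}^1$ is bilinear in the dimension vectors, and its quadratic form is $q(a)=\sum_{r=1}^4(a_r-a_0/2)^2$. Every brick is of one of three kinds.
\begin{enumerate}
\item It has $q(a)=1$, and a generic representation with dimension vector $a$ is isomorphic to it.
\item It consists of four lines in $\CC^2$, exactly two of which coincide. There are six such bricks.
\item It is $\mathcal R_\lambda$ for some $\lambda\in\CC\setminus\{0,1\}$. This brick consists of the lines spanned by $(1,0)$, $(0,1)$, $(1,1)$ and $(1,1-\lambda)$.
\end{enumerate}

{\it Step 1: linearizing stability.} Write the true scene as in \eqref{eq:oneX}. For (NB), the HSI gives the matrix $H=P_1XP_2^\top$. Let $\mathcal M$ be the representation with central space $\CC^{J_M}\oplus\CC^{I_M}$ and subspaces $\{(u,M_ru)\}$ for $r\le R$. For (NB), where $R=3$, the fourth subspace is $\{(P_2^\top u,y):P_1y=Hu\}$. Thus $\mathcal M$ is known from the data.

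Let $\mathcal X\subset\mathcal M$ consist of the graph of the true $X$ and its intersections with the four subspaces. The maps $(u,Xu)\mapsto u$ and $(u,y)\mapsto y-Xu$ give
\[
\mathcal X\cong(\CC^{J_M};\mathcal K_1,\dots,\mathcal K_4),\qquad \mathcal M/\mathcal X\cong(\CC^{I_M};\mathcal U_1,\dots,\mathcal U_4).
\]
Here $\mathcal K_r=\ker S_r$ and $\mathcal U_r=\col S_r$ for $r\le R$. For (NB), $\mathcal K_4=\col P_2^\top$ and $\mathcal U_4=\ker P_1$.

For a real matrix $\Delta$, put $\Delta_r=(\Id-\Pi_{\mathcal U_r})\Delta\Pi_{\mathcal K_r}$ and $e(\Delta)=\sum_{r=1}^4\|\Delta_r\|_F$. For $r\le R$, the matrix $\Delta-\Delta_r$ is tangent at $S_r$ to the matrices of the same rank. Move each $S_r$ along a curve of constant rank with velocity $g_r(\Delta-\Delta_r)$, and keep everything else fixed. To first order, the misfit grows at rate $O(e(\Delta))$. The SRI moves with velocity $\Delta\circ Cg$, up to an error of norm $O(e(\Delta))$. Since $Cg\ne0$, Definition~\ref{def:stable} yields
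\begin{equation}\label{eq:lin}
\|\Delta\|_F\le\gamma'e(\Delta),\qquad\gamma'=O(1+\gamma).
\end{equation}
Splitting into real and imaginary parts extends this to complex $\Delta$, after doubling $\gamma'$. In particular, $\mathrm{Hom}(\mathcal X,\mathcal M/\mathcal X)=0$.

{\it Step 2: growing $\mathcal X$.} Given a family $\mathcal F$ of representations, start with $\mathcal N=0$. While some member of $\mathcal F$ has a nonzero map to $\mathcal M/\mathcal N$, replace $\mathcal N$ by the preimage of the image of that map. This takes at most $5(I_M+J_M)$ rounds. The procedure ends with $\mathcal N=\mathcal X$ under two conditions.
\begin{enumerate}
\item[(i)] No member of $\mathcal F$ has a nonzero map to $\mathcal M/\mathcal X$.
\item[(ii)] Every representation that receives a nonzero map from $\mathcal X$ receives one from a member of $\mathcal F$.
\end{enumerate}
Indeed, (i) keeps $\mathcal N$ inside $\mathcal X$, and (ii), applied to $\mathcal X/\mathcal N$, prevents an early stop.

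We next pass to bricks, following a standard idea from torsion theory (see \cite{Asai}). Let $\mathcal B$ be a quotient of $\mathcal X$ of least total dimension such that $\{\mathcal B\}$ satisfies (ii). Suppose that $\mathcal B$ had a nonzero nilpotent endomorphism $f$. For any nonzero map $\phi$ out of $\mathcal B$, the last nonzero map $\phi f^k$ factors through $\mathcal B/f\mathcal B$. This smaller quotient would also satisfy (ii), a contradiction.

Hence the indecomposable summands of $\mathcal B$ are bricks, and there are no nonzero maps between different summands. They satisfy (ii) as a family. They also satisfy (i), because they are quotients of $\mathcal X$.

Each summand of the first kind gives a unit vector $(a_r-a_0/2)_r\in\RR^4$. By the Euler form, these vectors have pairwise nonpositive inner products. So there are at most eight such summands.

{\it Step 3: separation.} Suppose that $\mathcal R_\lambda$ is a quotient of $\mathcal X$, and that $\mathcal R_\mu$ has a nonzero map to $\mathcal M/\mathcal X$. We claim that
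\begin{equation}\label{eq:sep}
\chi(\lambda,\mu):=\frac{|\lambda-\mu|}{\sqrt{(1+|\lambda|^2)(1+|\mu|^2)}}\ge\frac1{2(2\gamma')^4}.
\end{equation}
Let $\pi:\CC^{J_M}\to\CC^2$ and $\iota:\CC^2\to\CC^{I_M}$ be the two central maps. We have $\iota\neq0$, because the four maps of $\mathcal M/\mathcal X$ are inclusions. If $\iota$ had rank one, its image would lie in three of the $\mathcal U_r$. A map from $\mathcal R_\lambda$ onto that image which kills the remaining line would then contradict $\mathrm{Hom}(\mathcal X,\mathcal M/\mathcal X)=0$. So $\iota$ is injective.

Change coordinates in the two planes so that $\pi$ has orthonormal rows and $\iota$ has orthonormal columns. Let $u_r$ and $v_r$ be unit vectors on the $r$th lines of $\mathcal R_\lambda$ and $\mathcal R_\mu$. For a $2\times2$ matrix $A$, the matrix $\Delta=\iota A\pi$ satisfies $\|\Delta\|_F=\|A\|_F$ and $\|\Delta_r\|_F\le|\det[Au_r,v_r]|$. By \eqref{eq:lin}, all four singular values of the linear map $A\mapsto(\det[Au_r,v_r])_{r\le4}$ are at least $1/(2\gamma')$.

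Write $u_{rs}=\det[u_r,u_s]$ and $v_{rs}=\det[v_r,v_s]$. The determinant of this linear map has modulus
\[
|\det[u_1\otimes v_1,\dots,u_4\otimes v_4]|=|u_{12}u_{34}v_{13}v_{24}-u_{13}u_{24}v_{12}v_{34}|.
\]
The cross-ratio $u_{12}u_{34}/(u_{13}u_{24})$ equals $\lambda$, and the corresponding ratio for $v$ equals $\mu$. Since $|u_{rs}|,|v_{rs}|\le1$, the modulus is at most $2\chi(\lambda,\mu)$. This proves \eqref{eq:sep}.

{\it Step 4: the algorithm.} Cover the Riemann sphere by a constant number of discs whose $\chi$-diameter is smaller than the bound in \eqref{eq:sep}. Try every family $\mathcal F$ made up of
\begin{itemize}
\item Gaussian random representations for at most eight dimension vectors with entries at most $J_M$;
\item a subset of the six bricks of the second kind;
\item all $\mathcal R_\mu$ with $\mu$ in a chosen union of the discs.
\end{itemize}
There are polynomially many choices. One of them reproduces, with probability one, the summands of $\mathcal B$ of the first two kinds, and uses exactly those discs that contain the parameter of a summand of the third kind. This family satisfies (ii). It satisfies (i) by \eqref{eq:sep}.

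Each round of Step~2 solves homogeneous linear systems. For $\mathcal R_\mu$, the coefficients are affine in $\mu$. Such a system has a nonzero solution either for all $\mu$, or only at roots of one nonzero maximal minor. In the second case we test those roots that lie in the chosen discs.

We accept a result if its central space is the graph of a real matrix that solves the instance through \eqref{eq:oneX}. The true $X$ is accepted. By recoverability, every accepted solution gives the true SRI. This completes the proof.

\section{Proof of Theorem \ref{thm:wild}}\label{app:wild}
We need three known results.

\begin{lemma}[Paradise \cite{Paradise}]\label{lem:pcp}
There are constants $k_0,\alpha>0$ and a polynomial-time map between CNF formulas that preserves the number of satisfying assignments and has the following properties. Each output clause has at most $k_0$ literals, and each variable occurs at most $k_0$ times. Every assignment violates at least $\alpha k$ clauses, where $k$ is its Hamming distance to the nearest satisfying assignment. If there is none, $k$ is the number of variables.
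\end{lemma}

\begin{lemma}[Selberg; see \cite{Lubotzky}]\label{lem:selberg}
There is an absolute constant $c_0$ such that, for every prime $p$ and every orthogonal representation of $SL_2(\mathbb F_p)$, each vector $v$ lies within $c_0\max_G\|Gv-v\|$ of an invariant vector. The maximum is over the two generators $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$.
\end{lemma}

\begin{lemma}[Valiant--Vazirani \cite{VV}]\label{lem:vv}
If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every uniquely satisfiable CNF formula, then $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}

\subsection{A Robust Formula That Hides One Bit}
Let $\psi$ be a uniquely satisfiable formula, let $y$ be one of its variables, and let $\xi$ be the value of $y$ in the solution. For $b=0,1$, let $\varphi_b$ be the image of $\psi\wedge[y=b]$ under Lemma~\ref{lem:pcp}. Then $\varphi_\xi$ is uniquely satisfiable and $\varphi_{1-\xi}$ is unsatisfiable. By taking disjoint copies, we may assume that they have equally many variables, all distinct.

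Introduce a {\it selector} $z_v$ for each variable $v$ of $\varphi_0$ or $\varphi_1$. Let $\varphi$ consist of the following clauses:
\begin{itemize}
\item $Q\vee[z_v\ne b]$, for each clause $Q$ of $\varphi_b$, where $v$ is the first variable of $Q$;
\item $\neg v\vee[z_v=b]$, for each variable $v$ of $\varphi_b$;
\item two clauses expressing $z_u=z_v$, for each edge of an explicit bounded-degree expander on the selectors (the device of \cite{PY}).
\end{itemize}
The formula $\varphi$ has bounded clause length and boundedly many occurrences per variable. Half of its $m$ variables are selectors. It has exactly one satisfying assignment $x^*$, in which all selectors equal $\xi$. Moreover,
\begin{equation}\label{eq:robust}
\text{an assignment that violates $k$ clauses is within Hamming distance $O(k)$ of $x^*$.}
\end{equation}

To see this, let $b$ be the majority value of the selectors. By expansion, $O(k)$ selectors differ from $b$. After we reset them to $b$, still only $O(k)$ clauses are violated. So $O(k)$ variables of $\varphi_{1-b}$ are nonzero, and $O(k)$ clauses of $\varphi_b$ fail. If $b=\xi$, then \eqref{eq:robust} follows from Lemma~\ref{lem:pcp}. Otherwise that lemma gives $m=O(k)$, and \eqref{eq:robust} is trivial.

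\subsection{Two Matrices with Robust Invariant Subspaces}
Let $h\ge5$ be a constant larger than the number of occurrences of any variable of $\varphi$. Let $d'$ be the least power of two above $2m$. Take a prime $p\in(d',2d')$, and put $d=p+1$. Repeat every clause of $\varphi$ exactly $d$ times, and use $w=hd$ slots per variable. Each variable keeps at least $d$ free slots.

Identify $\RR^{2n}$ with $h$ copies of $\RR^{2m}\otimes\RR^d$. The factor $\RR^{2m}$ is indexed by the pairs $\ell=(i,b)$, and the factor $\RR^d$ by the projective line over $\mathbb F_p$. Let $O_3,O_4$ be the permutation matrices by which the two generators of Lemma~\ref{lem:selberg} act on $\RR^{2m}\otimes\RR^d$ through the second factor. Let $O_5=\bigoplus_\ell\mathrm{diag}(\theta_\ell)$. Here the $\theta_\ell$ are distinct nonconstant rows of the Sylvester--Hadamard matrix of order $d'$, padded with ones to length $d$.

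Put $T_1=\mathrm{diag}(1,\dots,h)\otimes\Id$. Let $T_2$ be the symmetric $h\times h$ block matrix with $\Id$ in the blocks $(1,a)$ for $a\ge2$, with $O_a$ in the blocks $(2,a)$ for $a=3,4,5$, and with zeros elsewhere on and above the diagonal. Both matrices are bounded and preserve every $V_{i,b}$.

\begin{lemma}\label{lem:rigid}
If a projector $\Pi$ satisfies $(\Id-\Pi)T_j\Pi\approx0$ for $j=1,2$, then $\Pi\approx\Pi_\Omega$ for some $\Omega$.
\end{lemma}

\begin{IEEEproof}
The $T_j$ are symmetric, so $\Pi T_j\approx T_j\Pi$. For $j=1$, this shows that $\Pi$ is $\approx$ its block diagonal part $A_1\oplus\dots\oplus A_h$. For $j=2$, the blocks $(1,a)$ then give $A_a\approx A_1$, and the blocks $(2,a)$ give $A_1O_a\approx O_aA_1$.

Apply Lemma~\ref{lem:selberg} to the action on matrices by conjugation. We obtain $A_1\approx A$ for an invariant matrix $A$. The group is doubly transitive on the projective line. So each $d\times d$ block $A_{\ell\ell'}$ has one value on its diagonal and one value off it.

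We also have $AO_5\approx O_5A$. The entry $(u,v)$ of block $(\ell,\ell')$ of this commutator is $A_{\ell\ell'}(u,v)\,(\theta_{\ell'}(v)-\theta_\ell(u))$. For all $\ell,\ell'$, the two signs differ for at least $d'^2/2-d'\ge d^2/16$ pairs $u\ne v$. For $\ell\ne\ell'$, they also differ for $d'/2\ge d/4$ pairs $u=v$. So the off-diagonal part of $A$ is $\approx0$.

Thus $\Pi\approx A'$, where $A'$ acts as a scalar on each $V_{i,b}$. By the Hoffman--Wielandt inequality, rounding these scalars to the nearer of $0$ and $1$ changes $A'$ by at most $\|A'-\Pi\|_F$. The rounded matrix is some $\Pi_\Omega$.
\end{IEEEproof}

\subsection{The Scene}
Let $\Pi_0$ project onto the span of the vectors $(e_j,e_j)\in\RR^{2n}$, where $j$ runs over the free slots of the selectors. Extend it by zero on the padding. Its rank is at least $dm/2=n/(2h)$.

On the two coordinates of a free slot, $X_{x^*}$ has the diagonal block $\left[\begin{smallmatrix}0&-1\\0&0\end{smallmatrix}\right]$ if the variable equals $0$, and $\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$ if it equals $1$. It does not couple these coordinates to any others. Hence
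\begin{equation}\label{eq:sign}
\Pi_0(X_{x^*}\oplus0)\Pi_0=(\xi-\tfrac12)\Pi_0 .
\end{equation}

Let $s$ be a large integer. Build the instance of Appendix~\ref{app:red} with $t=1/s$, and with $W_i(\Id+s\Pi_0)$ in place of $W_i$ in \eqref{eq:theta}. This preserves \eqref{eq:embed} and the bound $\|\Theta_i^\dagger\|\le1$. Let $\tY_S$ be the SRI of the scene $(S_r(X_{x^*}),c_r)$.

The matrices $\Psi$ and $\Psi U_{x^*}$ split into blocks taken from a fixed finite list. So $\Psi$, $\Psi^\dagger$, $(\Psi U_{x^*})^{-1}$ and $X_{x^*}$ are bounded by absolute constants. With constants independent of $s$ and $n$, we have $\|M_r\|=O(1/s)$ and $\|\Theta_i-sW_i\Pi_0\|=O(1)$. By \eqref{eq:sign}, the matrix
\[
S_r(X_{x^*})-g_rs^2(\xi-\tfrac12)W_1\Pi_0W_2^\top
\]
has spectral norm $O(s)$ and rank $O(n)$.

Put $\tY_0=\frac{s^2}2(W_1\Pi_0W_2^\top)\circ Cg$. This tensor is computable without knowing $x^*$, and its norm is at least a constant times $s^2\sqrt n$. We can therefore fix $s$, independently of $n$, so that
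\begin{equation}\label{eq:dom}
\|\tY_S-(2\xi-1)\tY_0\|_F\le\tfrac\epsilon3\|\tY_0\|_F .
\end{equation}

\subsection{Stability and Hardness}
With $s$ fixed, the scene is $\beta/2$-bounded for every sufficiently large constant $\beta$. For any such $\beta$, the bound $\rho$ of Appendix~\ref{app:red} is independent of $n$.

Consider a $\beta$-bounded model with misfit $\delta$. If $\delta>\delta_0\sqrt n$, then $\|\tY_S'-\tY_S\|_F=O(\sqrt n)=O(\delta)$. Otherwise Lemma~\ref{lem:decode} applies. Since $\nu\ge5$, both $tT_1$ and $tT_2$ occur among the $N_r$. So Lemmas~\ref{lem:rigid} and \ref{lem:assign} give an assignment $x$ that satisfies \eqref{eq:near} and violates $O(\delta^2/d)$ clauses of $\varphi$.

By \eqref{eq:robust}, $x$ differs from $x^*$ in $O(\delta^2/d)$ variables. Each variable has $hd$ slots, so $U_x\approx U_{x^*}$. Thus \eqref{eq:near} holds for $x^*$. Comparing with \eqref{eq:Xx} gives $X[U_{x^*},E]\approx X_{x^*}[U_{x^*},E]$, and hence $X\approx X_{x^*}$. It follows that $\|\tY_S'-\tY_S\|_F\le\gamma\delta$, with $\gamma$ independent of $n$.

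Every exact solution is $\beta'$-bounded for some $\beta'$. So the case $\delta=0$ also gives recoverability with $C$ unknown. The scene is therefore $(\beta,\gamma)$-stable.

Finally, suppose that $\|\widehat{\tY}-\tY_S\|_F\le(1-\epsilon)\|\tY_S\|_F$. By \eqref{eq:dom},
\[
\|\widehat{\tY}-(2\xi-1)\tY_0\|_F\le\big((1-\epsilon)(1+\tfrac\epsilon3)+\tfrac\epsilon3\big)\|\tY_0\|_F<\|\tY_0\|_F .
\]
So the inner product $\langle\widehat{\tY},\tY_0\rangle$ has the sign of $2\xi-1$. An algorithm as in the theorem would thus compute $\xi$ with probability at least $2/3$. Taking majority votes, and repeating this for each variable $y$, finds the satisfying assignment of $\psi$ in randomized polynomial time. Lemma~\ref{lem:vv} then gives $\mathrm{NP}=\mathrm{RP}$. This completes the proof.

\end{document}
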